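\documentclass{amsart}
\usepackage{amssymb,mathtools,hyperref,fullpage}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\val}{val}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title[Circuits as normalized ReLU nets and matrix games]{Arbitrary circuits as spectrally normalized ReLU nets and zero-sum matrix games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The product of the spectral norms of the weight matrices is the standard certificate for the Lipschitz constant of a ReLU net. It can be too large by a factor exponential in the depth. We show that this loss can be avoided by changing the net. Every Boolean function with a circuit of size $S$ and depth $D$ is computed on $\{-1,1\}^n$, with margin $1-\eps$, by a ReLU net with $S^{O(1+\log(D/\eps)/\log\log S)}$ neurons whose matrices all have spectral norm at most one. A margin above $1$ is impossible. The size is polynomial for circuits of polylogarithmic depth, and quasi-polynomial for all circuits. For real inputs, the certificate can be brought within a factor, polynomial in the input dimension and the number of bits of accuracy, of the true Lipschitz constant. We also represent every normalized net, up to $\eps$, as the value of a zero-sum matrix game of polynomial size with polynomially bounded payoffs. It follows that, unless $\mathsf{PSPACE}=\mathsf{EXP}$, polylogarithmic parallel time suffices neither to evaluate nonexpansive recurrent ReLU nets nor to solve matrix games to inverse polynomial accuracy.
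\end{abstract}
\maketitle
{\small\tableofcontents}

\section{Introduction}
\subsection{Summary of results}
Gaubert and Vlassopoulos~\cite{GV25} represent a ReLU net as a turn-based stopping game, with the aim of controlling what the net can do. One of the guarantees they obtain is a Lipschitz bound, the product over the layers of the largest discount factors~\cite[Prop.~2]{GV25}. These factors are the $\ell_1$ norms of the rows of the weight matrices. The Euclidean counterpart of this bound is the product of the spectral norms. It underlies spectral normalization~\cite{Cis17,Miy18}, Lipschitz certification of robustness~\cite{TSS18} and margin bounds for generalization~\cite{BFT17}.

Both products may exceed the true Lipschitz constant by a factor exponential in the depth. This raises a basic question: \emph{how much computing power is given up by requiring the certificate to be good?} Call a net \emph{normalized} if all its matrices have spectral norm at most $1$. Any net can be normalized by rescaling. If the net simulates a circuit of depth $D$ gate by gate, however, its output then shrinks exponentially in $D$, and so does the certified radius.

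We prove that \emph{normalized nets can carry out any computation, at quasi-polynomial cost in size and with essentially no loss of margin} (Theorem~\ref{th-main}). If $F:\{-1,1\}^n\to\{-1,1\}$ has a circuit of size $S$ and depth $D$, then there is a normalized ReLU net $g$ such that
\begin{equation}\label{e-intro}
g=(1-\eps)F\ \text{ on }\{-1,1\}^n,\qquad \operatorname{size}(g)\leq S^{O(1+\log(D/\eps)/\log\log S)} .
\end{equation}
The spectral norms alone therefore certify that the sign of $g$ is constant on the open ball of radius $1-\eps$ around every vertex. Unless $F$ is constant, no classifier is robust at a radius larger than $1$. For fixed $\eps$, the size is polynomial in $S$ when $D$ is polylogarithmic, and it is always $S^{o(\log S)}$.

For real inputs, we show that every efficiently computable function on $[0,1]^n$ which is $1$-Lipschitz in the sup norm is within $5\cdot2^{-J}$ of a ReLU net of quasi-polynomial size whose product of spectral norms is at most $10^3nJ^{5/2}$ (Theorem~\ref{th-real}). This last factor depends neither on the depth nor on the size of the original computation.

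Finally, \emph{a normalized net is, up to $\eps$, the value of a matrix game whose size and payoffs are polynomially bounded} (Theorem~\ref{th-game}). Together with~\eqref{e-intro}, this shows that nonexpansive recurrent nets and approximate matrix games are hard for $\mathsf P$ under reductions in polylogarithmic space (Corollary~\ref{cor-hard}).

We do not know whether polynomial size suffices in~\eqref{e-intro} for all circuits, or whether the factor $n$ is needed for real inputs. The exponents in our size bounds are large, and the construction is not meant as a practical architecture.

\subsection{The fingerprint net}
Suppose that the state of a computation is stored bit by bit. Two states may differ in one bit before a gate is applied and in two bits afterwards. A nonexpansive map can then apply the gate only if it shrinks the signal by a constant factor.

We store instead a \emph{fingerprint} of the state. The values of the gates are interpolated by a polynomial $P$ of low degree over a finite field, and the net holds a unit vector with one active neuron for each pair $(r,P(r))$. Distinct states now have almost orthogonal fingerprints, so that \emph{every} transition between states is almost nonexpansive.

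This alone is not enough, since there are exponentially many states and each layer must be nonexpansive separately. The point is that the same geometry holds on each line parallel to a coordinate axis. On a line, there are few possible restrictions of $P$, and their fingerprints are again almost orthogonal. We move them one at a time, in small steps, by projections on half-spaces, and such a projection is a normalized ReLU layer. A whole layer of the circuit then splits into a logarithmic number of operations that act on lines.

\subsection{The matrix game}
The discount factors of~\cite{GV25} ignore cancellations. For an orthogonal matrix of order $k$ they can be as large as $\sqrt k$, so the turn-based game of a normalized net may have exponentially large discounted payoffs. Simultaneous moves remove this blow-up. Player \textit{Min} announces a value for one neuron, and Player \textit{Max} chooses a test. Some tests check the affine equations of the net in the mean. Others check that no layer creates energy, which prevents \textit{Min} from hiding errors in the variance of the announcements. Table~\ref{tab} compares the two games.

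\begin{table}[ht]
\centering
\caption{\textbf{Two game representations of a ReLU net}}\label{tab}
\footnotesize
\begin{tabular}{|l|l|l|}
\hline
&\textbf{Stopping game of~\cite{GV25}}&\textbf{Matrix game of Section~\ref{sec-game}}\\ \hline
Moves&in turn, one stage per layer&simultaneous, one stage\\ \hline
Actions&stop or continue&a neuron and a value; a test\\ \hline
Underlying norm&sup norm&Euclidean norm\\ \hline
Scale of the payoffs&product of $\ell_1$ norms of rows&polynomial for normalized nets\\ \hline
Value&output of the net&output of the net, up to $\eps$\\ \hline
\end{tabular}
\end{table}

\subsection{Related work}
Huster, Chiang and Chadha~\cite{HCC18} and Anil, Lucas and Grosse~\cite{ALG19} showed that ReLU nets with nonexpansive layers cannot represent the absolute value exactly. The preprint~\cite{Dep26} quantifies how the attainable margin on three collinear points improves with depth; Proposition~\ref{prop-fold} below is an elementary fact of that kind. Density theorems for other $1$-Lipschitz architectures appear in~\cite{ALG19,MFS25}, and B\'ethune et al.~\cite{Bet22} stress that rescaling preserves decision boundaries. These results do not relate the size needed for a given margin to the computational complexity of the target. We know of no earlier construction of normalized nets for general circuits in which both the size and the inverse of the margin are subexponential.

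Our operations on polynomials come from interactive proofs: they are the summation and degree reduction steps of~\cite{LFKN92,She92,GKR15}. The idea of encoding each state of a computation so that errors do not multiply from step to step appears in the refereed games of Feige and Kilian~\cite{FK97} and in the no-signaling proofs of Kalai, Raz and Rothblum~\cite{KRR14}. Kalai, Raz and Regev~\cite{KRR16} deduced that approximating linear programs is hard for $\mathsf P$ under quasi-polynomial reductions. The part of Corollary~\ref{cor-hard} on matrix games is close to these results and may also be derivable from them. Our contribution is to realize this mechanism by nonexpansive layers, with almost no loss of amplitude.

The vectors we call fingerprints are the quantum fingerprints of Buhrman, Cleve, Watrous and de Wolf~\cite{BCWW01}, although nothing here is quantum. Proposition~\ref{prop-drag} combines two classical devices: deforming one configuration into another in a space of doubled dimension, as in~\cite{BC02}, and a discrete form of Moreau's sweeping process~\cite{Mor77}.

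Parallel evaluation of recurrent nets is known to be fast for contracting dynamics and to deteriorate near marginal stability~\cite{Gon25,Gon26}. Merrill et al.~\cite{Mer26} give complexity-theoretic obstructions for nonlinear recurrent nets without norm constraints. Corollary~\ref{cor-hard} gives such an obstruction for nets that never expand a perturbation.

\subsection{Organization of the paper}
Sections~\ref{sec-chain} and~\ref{sec-finger} present the geometric and the algebraic tools. Section~\ref{sec-main} proves~\eqref{e-intro}. Section~\ref{sec-game} constructs the matrix game. Section~\ref{sec-appli} treats real inputs and parallel evaluation. Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, logarithms are in base $2$, and $C$ and the constants in $O(\cdot)$ are absolute.

\section{Basics of normalized nets and chains of projections}\label{sec-chain}
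\subsection{Reminder on ReLU nets}
A ReLU net with $L$ layers computes
\begin{equation}\label{e-net}
y^0=x,\qquad a^l=W^ly^{l-1}+b^l,\qquad y^l=\ReLU(a^l)\quad(1\leq l\leq L),\qquad g(x)=a^L,
\end{equation}
where $\ReLU(t)=t^+=\max(t,0)$ acts on each coordinate. Unlike~\cite{GV25}, we number the layers from the input, and we read the output before the last activation. The \emph{size} of the net is its number of neurons, inputs included. The net is \emph{normalized} if $\|W^l\|\leq1$ for all $l$. In that case $g$ is $1$-Lipschitz on the whole input space.

\subsection{Chains}
\begin{definition}
A \emph{chain} is a finite composition of maps between Euclidean spaces, each of which is either an affine map whose linear part has norm at most $1$, or the orthogonal projection on a closed half-space. Its \emph{size} is the sum of the dimensions of the successive spaces.
\end{definition}

\begin{proposition}\label{prop-chain}
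\begin{enumerate}
\item If $G$ is a chain and $\lambda>0$, then the dilation $z\mapsto\lambda G(z/\lambda)$ is a chain of the same size.
\item A direct sum of chains is a chain, whose size is at most the square of the sum of the sizes.
\item On any given bounded set, a chain of size $N$ coincides with a normalized net of size at most $2N$.
\end{enumerate}
\end{proposition}
\begin{proof}
For (1), dilate every step. For (2), perform the steps of the summands one after the other, leaving the other blocks of coordinates unchanged. For (3), consider a half-space $\{z:\ip{u}{z}\leq\beta\}$ with $\|u\|=1$. Let $O$ be an orthogonal matrix with first row $-u^{\mathsf T}$. Let $b$ have first coordinate $\beta$, and let its other coordinates be so large that those of $Oz+b$ are nonnegative on the bounded set of points $z$ that reach this step. On that set, the projection is $z\mapsto O^{\mathsf T}(\ReLU(Oz+b)-b)$. It remains to merge consecutive affine maps.
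\end{proof}

Let $z(x)$ and $z'(x)$ be vectors that depend on a parameter $x$. We say that a chain \emph{carries $z$ to $z'$ with gain $\lambda$} if it maps $z(x)$ to $\lambda z'(x)$ for every $x$. By dilation, such statements can be composed, and the gains multiply.

\subsection{Moving finitely many points}
\begin{proposition}\label{prop-drag}
Let $K\geq2$. Let $a_1,\dots,a_K\in\R^k$ be distinct vectors of equal norm, and let $b_1,\dots,b_K\in\R^{k'}$ be vectors of equal norm. Assume that, for some $\rho\geq1$ and all $i\neq j$,
\[
\|b_i-b_j\|\leq\|a_i-a_j\|,\qquad \max(\|a_i\|^2,\|b_i\|^2)\leq\frac\rho2\|a_i-a_j\|^2 .
\]
Then, for every $\eta\in(0,1)$, a chain of size $O((k+k')K\rho/\eta^2)$ maps each $a_i$ to $(1-\eta)b_i$.
\end{proposition}
\begin{proof}
Since the norms are equal, we have
\[
A_{ij}\coloneqq\ip{a_i}{a_i-a_j}=\tfrac12\|a_i-a_j\|^2,\qquad \ip{b_i}{b_i-b_j}=\tfrac12\|b_i-b_j\|^2\leq A_{ij}.
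\]
Put $\kappa=\lceil10\rho/\eta\rceil$ and $T=\lceil\kappa/\eta\rceil$. For $0\leq t\leq T$, define $c_t>0$ and $p_i^t\in\R^{k+k'}$ by
\[
c_t^2=1+\eta+\frac\kappa T-\frac{t^2+\kappa t}{T^2},\qquad p_i^t=\Bigl(c_ta_i,\ \frac tT\,b_i\Bigr).
\]
The sequence $c_t$ decreases, $c_T^2=\eta$, and $c_0^2\leq1+2\eta$.

Fix $1\leq t\leq T$. We claim that $K$ projections send every $p_i^{t-1}$ to $p_i^t$. Let $\Delta=c_{t-1}-c_t$. Since $c_{t-1}^2-c_t^2=(2t-1+\kappa)/T^2\leq3/T$ and $c_{t-1}+c_t\geq2\sqrt\eta$, we have
\begin{equation}\label{e-delta}
\Delta^2\leq\frac9{4\eta T^2},\qquad 2\Delta c_t=\frac{2t-1+\kappa}{T^2}-\Delta^2 .
\end{equation}
Set
\[
n_i=p_i^{t-1}-p_i^t=(\Delta a_i,\,-b_i/T),\qquad C_i=\{z:\ip{n_i}{z-p_i^t}\leq0\}.
\]
The projection on $C_i$ sends $p_i^{t-1}$ to $p_i^t$. For $j\neq i$, the identity in~\eqref{e-delta} gives
\[
\ip{n_i}{p_j^t-p_i^t}\leq A_{ij}\Bigl(\frac t{T^2}-\Delta c_t\Bigr)=\frac{A_{ij}}2\Bigl(\Delta^2-\frac{\kappa-1}{T^2}\Bigr).
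\]
Moreover $p_j^{t-1}=p_j^t+n_j$, and $\ip{n_i}{n_j}\leq\|n_i\|^2\leq\rho A_{ij}(\Delta^2+T^{-2})$. Hence, for $z=p_j^t$ as well as for $z=p_j^{t-1}$,
\[
\ip{n_i}{z-p_i^t}\leq\frac{A_{ij}}{T^2}\Bigl(-\frac\kappa2+\frac12+\frac9{8\eta}+\frac{9\rho}{4\eta}+\rho\Bigr)\leq\frac{A_{ij}}{T^2}\Bigl(-\frac\kappa2+\frac{5\rho}\eta\Bigr)\leq0 .
\]
So the projection on $C_i$ fixes all the other points, whether or not they have already been moved. Projecting on $C_1,\dots,C_K$ in turn proves the claim.

After $T$ such sweeps, $(c_0a_i,0)$ has been sent to $(\sqrt\eta\,a_i,b_i)$. Dropping the first block and dilating by $1/c_0$, we get a chain that maps $a_i$ to $b_i/c_0$. We finally multiply by $c_0(1-\eta)$, which is at most $1$ because $(1+2\eta)(1-\eta)^2\leq1$.
\end{proof}

\section{Basics of low-degree extensions and fingerprints}\label{sec-finger}
In this section, we fix integers $h\geq2$ and $m\geq1$, a number $\eta\in(0,1/2]$, and a prime
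\begin{equation}\label{e-q}
q\geq2h/\eta .
\end{equation}
Let $\F$ be the field with $q$ elements, and let $H=\{0,\dots,h-1\}\subset\F$. By Lagrange interpolation, every array $V:H^k\to\F$ extends to a unique polynomial $\widetilde V$ on $\F^k$ of degree less than $h$ in each variable, its \emph{low-degree extension}.

\begin{definition}
The \emph{fingerprint} of a function $P:\F^k\to\F$ is the unit vector
\[
\psi(P)=q^{-k/2}\sum_{r\in\F^k}e_{r,P(r)}\ \in\ \R^{\F^k\times\F},
\]
where $(e_{r,\alpha})$ is the standard basis.
\end{definition}
Thus $\|\psi(P)-\psi(P')\|^2$ is twice the proportion of points at which $P$ and $P'$ differ.

\subsection{Acting on lines}
Call a polynomial \emph{admissible} if it has degree at most $2h-2$ in each variable.

\begin{definition}
A \emph{line move} on $\F^{2m}$ consists of a coordinate direction and, for each line $\ell$ in this direction, an arbitrary map $\Phi_\ell$ from admissible univariate polynomials to functions $\F\to\F$. It transforms an admissible polynomial $P$ into the function $P'$ defined by $P'|_\ell=\Phi_\ell(P|_\ell)$.
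\end{definition}

\begin{proposition}\label{prop-line}
For every line move, a chain of size $q^{O(m+h)}$ carries $\psi(P)$ to $\psi(P')$ with gain $(1-\eta)^2$, for all admissible $P$.
\end{proposition}
\begin{proof}
Fix a line $\ell$. Two distinct admissible univariate polynomials $p,p'$ agree at fewer than $2h$ points. By~\eqref{e-q},
\[
\|\psi(p)-\psi(p')\|^2\geq2(1-\eta)\geq\|(1-\eta)\psi(\Phi_\ell p)-(1-\eta)\psi(\Phi_\ell p')\|^2 .
\]
Apply Proposition~\ref{prop-drag} to $a_p=\psi(p)$ and $b_p=(1-\eta)\psi(\Phi_\ell p)$, with $K=q^{2h-1}$ and $\rho=2$. Since $1/\eta\leq q$, we obtain a chain of size $q^{O(h)}$ that maps $\psi(p)$ to $(1-\eta)^2\psi(\Phi_\ell p)$. Now $\psi(P)$ is the direct sum, over the $q^{2m-1}$ lines, of the vectors $q^{-(2m-1)/2}\psi(P|_\ell)$, and likewise for $P'$. The direct sum of the dilated chains has the required property.
\end{proof}

\subsection{Encoding the input}
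\begin{proposition}\label{prop-enc}
A chain of size $q^{O(m+h)}$ carries $\sum_{r\in H^m}e_{r,V(r)}$ to $\psi(\widetilde V)$ with gain $(1-\eta)^m$, for all $V:H^m\to\F$.
\end{proposition}
\begin{proof}
For $0\leq i\leq m$, let
\[
z_i=q^{-i/2}\sum_{r\in\F^i\times H^{m-i}}e_{r,\widetilde V(r)} .
\]
Then $z_0$ is the given vector and $z_m=\psi(\widetilde V)$, so it suffices to carry $z_{i-1}$ to $z_i$ with gain $1-\eta$. Split both vectors into blocks according to the coordinates of $r$ other than the $i$th. In a given block, let $p$ be the restriction of $\widetilde V$ to the corresponding line; it has degree less than $h$. Up to the common factor $q^{-(i-1)/2}$, the blocks of $z_{i-1}$ and $z_i$ are
\[
a_p=\sum_{t\in H}e_{t,p(t)},\qquad b_p=\psi(p).
\]
We have $\|a_p\|^2=h$ and $\|b_p\|=1$. Distinct polynomials of degree less than $h$ differ somewhere on $H$, so $\|a_p-a_{p'}\|^2\geq2\geq\|b_p-b_{p'}\|^2$. We apply Proposition~\ref{prop-drag} with $K=q^h$ and $\rho=h$, dilate, and take the direct sum over the blocks.
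\end{proof}

\section{A Boolean circuit as a normalized ReLU net}\label{sec-main}
\subsection{Reminder on circuits}
Our circuits consist of negations and of conjunctions of two arguments. Their size $S$ counts all the gates, inputs included. We assume that $S\geq16$ and that the depth $D$ is at least $1$. A sign $s\in\{-1,1\}$ is identified with the bit $(1+s)/2$.

Suppose that $h^m\geq S$, and place the gates at distinct points of $H^m$. Given an input $x$ and $0\leq t\leq D$, let $V_t:H^m\to\{0,1\}$ record the values of the gates of depth at most $t$, and be $0$ elsewhere. Let $V_{D+1}$ be the constant array equal to the output bit. The polynomial $Q(z)=z(z-1)/2$ over $\F$ satisfies, for bits $\alpha$ and $\beta$,
\[
Q(\alpha+\beta)=\alpha\wedge\beta,\qquad Q(2-2\alpha)=1-\alpha,\qquad Q(2\alpha)=\alpha,\qquad Q(0)=0 .
\]
Hence there are arrays $E_t:H^{2m}\to\F$ and $B_t:H^m\to\F$, independent of $x$, such that
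\begin{equation}\label{e-layer}
V_{t+1}(u)=Q\Bigl(B_t(u)+\sum_{v\in H^m}E_t(u,v)V_t(v)\Bigr),\qquad u\in H^m,\quad0\leq t\leq D .
\end{equation}

\subsection{Description of the fingerprint net}
Let $P_t$ be the polynomial $(u,v)\mapsto\widetilde V_t(v)$ on $\F^{2m}$. The \emph{fingerprint net} computes multiples of $\psi(P_0),\dots,\psi(P_{D+1})$ in succession.

\begin{proposition}\label{prop-layer}
For $0\leq t\leq D$, a chain of size $q^{O(m+h)}$ carries $\psi(P_t)$ to $\psi(P_{t+1})$ with gain $(1-\eta)^{4m+4}$, for all inputs $x$.
\end{proposition}
\begin{proof}
Starting from $P=P_t$, perform the following $2m+2$ line moves, none of which depends on $x$. Note that a pointwise operation is a line move in any direction.
\begin{enumerate}
\item Multiply $P$ pointwise by $\widetilde E_t$. The result is admissible, because both factors have degree less than $h$ in each variable.
\item For $i=1,\dots,m$, replace the restriction $p$ of $P$ to each line in direction $v_i$ by the constant $\sum_{s\in H}p(s)$. No degree increases. We arrive at $\sum_{v\in H^m}\widetilde E_t(u,v)V_t(v)$, which depends only on $u$ and has degree less than $h$ in each variable.
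\item Replace $P$ pointwise by $Q(\widetilde B_t(u)+P)$. The result is admissible. By~\eqref{e-layer}, it equals $V_{t+1}(u)$ for $u\in H^m$.
\item For $i=1,\dots,m$, replace the restriction of $P$ to each line in direction $u_i$ by the polynomial of degree less than $h$ that agrees with it on $H$. By the Lagrange formula, this does not increase the degrees in the other variables. It preserves the values for $u\in H^m$.
\end{enumerate}
By uniqueness of the low-degree extension, the final polynomial is $\widetilde V_{t+1}(u)$. Every move was applied to an admissible polynomial, so Proposition~\ref{prop-line} implements it with gain $(1-\eta)^2$. Lastly, exchanging $u$ and $v$ permutes the coordinates of the fingerprint, and yields $\psi(P_{t+1})$.
\end{proof}

\begin{theorem}\label{th-main}
Let $F:\{-1,1\}^n\to\{-1,1\}$ be computed by a circuit of size $S$ and depth $D$, and let $\eps\in(0,1/2]$. There is a chain, and hence a normalized ReLU net, of size at most
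\[
S^{\,C\left(1+\frac{\log(D/\eps)}{\log\log S}\right)},
\]
whose output $g$ satisfies $g(x)=(1-\eps)F(x)$ for all $x\in\{-1,1\}^n$.
\end{theorem}
\begin{proof}
Take
\[
h=\bigl\lceil\sqrt{\log S}\,\bigr\rceil,\qquad m=\Bigl\lceil\frac{\log S}{\log h}\Bigr\rceil,\qquad\eta=\frac\eps{9m(D+1)},
\]
and let $q$ be the least prime that satisfies~\eqref{e-q}. By Bertrand's postulate, $q=O(h/\eta)$.

If the input $x_i$ sits at the point $r\in H^m$, then
\[
\sqrt2\,e_{r,V_0(r)}=\frac{1+x_i}{\sqrt2}\,e_{r,1}+\frac{1-x_i}{\sqrt2}\,e_{r,0}.
\]
At the other points, $V_0$ vanishes. So an affine isometry carries $x$ to $\sum_re_{r,V_0(r)}$ with gain $\sqrt2$. Proposition~\ref{prop-enc} carries this vector to $\psi(\widetilde V_0)$, and the linear isometry $e_{v,\alpha}\mapsto q^{-m/2}\sum_{u\in\F^m}e_{(u,v),\alpha}$ carries the latter to $\psi(P_0)$. We then apply Proposition~\ref{prop-layer} for $t=0,\dots,D$. Altogether, $x$ is mapped to $\sqrt2\,\lambda\,\psi(P_{D+1})$, where
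\[
\lambda=(1-\eta)^{m+(4m+4)(D+1)}\geq1-9m(D+1)\eta=1-\eps .
\]
The polynomial $P_{D+1}$ is the constant $(1+F(x))/2$. The fingerprints $\psi(0)$ and $\psi(1)$ of the two constants are orthonormal, so the linear form $z\mapsto\ip{z}{\psi(1)-\psi(0)}/\sqrt2$ has norm $1$, and it returns $\lambda F(x)$. We multiply the result by $(1-\eps)/\lambda\leq1$.

Since $D+1\leq q$, the total size is $q^{O(m+h)}$. Finally, $m+h=O(\log S/\log\log S)$ and $\log q=O(\log\log S+\log(D/\eps))$, which gives the stated bound. Proposition~\ref{prop-chain} turns the chain into a normalized net.
\end{proof}

\begin{remark}
If $F$ is not constant, two vertices at distance $2$ have opposite labels. So $\min_xF(x)g(x)\leq1$ for every $1$-Lipschitz function $g$, and the margin in Theorem~\ref{th-main} is optimal up to $\eps$.
\end{remark}

\begin{remark}
The Softplus function $t\mapsto\tau\ln(1+e^{t/\tau})$ is $1$-Lipschitz and within $\tau\ln2$ of $\ReLU$. Substituting it in a normalized net of size $N$ changes the output by at most $N\tau\ln2$. Thus normalized Softplus nets with $\tau\leq\eps/N$ achieve the margin $1-2\eps$.
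\end{remark}

\section{A normalized ReLU net as a zero-sum matrix game}\label{sec-game}
\subsection{Description of the matrix game}
Let $g$ be a normalized net~\eqref{e-net} of size $N$ with one output. Fix $\eps\in(0,1)$ and $R\geq1$, and consider inputs such that
\begin{equation}\label{e-R}
\|x\|+\sum_l\|b^l\|\leq R .
\end{equation}
Then all the vectors $a^l$ and $y^l$ have norm at most $R$.

Append to $W^l$ the rows of $(I-(W^l)^{\maths{T}}W^l)^{1/2}$, and append zeros to $b^l$. This gives an isometry $U^l$ and a vector $\hat b^l$. The new rows are \emph{auxiliary} neurons, which feed into nothing. The vector $\hat a^l=U^ly^{l-1}+\hat b^l$ extends $a^l$. It has at most $N$ coordinates, all in $[-R,R]$. Let $\hat N\leq2N$ be the number of neurons in the layers $l\geq1$, auxiliary ones included. Put
\[
\Theta=7N^2R^2/\eps,\qquad\delta=\eps/(7\Theta NR),
\]
and choose a grid of $O(R/\delta)$ points of $[-R,R]$ that comes within $\delta$ of every point of this interval.

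\begin{itemize}
\item[--] An \textbf{action of \textit{Min}} is a neuron $(l,i)$ with $l\geq1$, together with a grid value $t$. Given a mixed strategy $\sigma$ and a function $\varphi$, we write
\[
[\varphi(t)]_{l,i}=\hat N\sum_t\sigma(l,i,t)\varphi(t).
\]
\item[--] The \textbf{defects} of $\sigma$ are the following numbers, where $i$ ranges over all the neurons of layer $l$, and $j$ over the original neurons of layer $l-1$:
\begin{align}
&[1]_{l,i}-1,\label{e-d0}\\
&[t-\hat b^l_i]_{l,i}-\sum_jU^l_{ij}[t^+]_{l-1,j},\label{e-d1}\\
&\sum_i[(t-\hat b^l_i)^2]_{l,i}-\sum_j[(t^+)^2]_{l-1,j}.\label{e-d2}
\end{align}
For $l=1$, we set $[t^+]_{0,j}=x_j$ and $[(t^+)^2]_{0,j}=x_j^2$. Let $\nu(\sigma)$ be the largest absolute value of a defect.
\item[--] An \textbf{action of \textit{Max}} is the choice of one of these defects and of a sign.
\item[--] The \textbf{payoff} to \textit{Max} is $[t]_{\mathrm{out}}$ plus $\Theta$ times the signed defect, where ``out'' is the output neuron.
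\end{itemize}
The payoff is affine in $\sigma$. It is therefore the expected payoff of a matrix game $M(x)$, whose value is
\[
\val M(x)=\min_\sigma\bigl([t]_{\mathrm{out}}+\Theta\nu(\sigma)\bigr).
\]

\begin{theorem}\label{th-game}
The entries of $M(x)$ are polynomials of degree at most $2$ in $x$. For every $x$ that satisfies~\eqref{e-R}, the dimensions of $M(x)$ and the absolute values of its entries are at most $(NR/\eps)^C$, and
\[
|\val M(x)-g(x)|\leq\eps .
\]
\end{theorem}
\begin{proof}
The assertions on the dimensions and the entries follow from the description of the game.

Let \textit{Min} choose a neuron uniformly and announce the grid point nearest to $\hat a^l_i$. The defects~\eqref{e-d0} vanish. The others would vanish for the exact values, since $U^l$ is an isometry. Rounding changes~\eqref{e-d1} by at most $(1+\sqrt N)\delta$, and~\eqref{e-d2} by at most $4NR\delta+2NR\delta$. Hence $\val M(x)\leq g(x)+\delta+6\Theta NR\delta\leq g(x)+\eps$.

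Conversely, take any $\sigma$, and let $\nu=\nu(\sigma)$. Define the squared errors
\[
\mathcal E_0=0,\qquad\mathcal E_l=\sum_i[(t-\hat a^l_i)^2]_{l,i}.
\]
Fix $l$, and write $y=y^{l-1}$, $c=U^ly=\hat a^l-\hat b^l$ and $\bar y_j=[t^+]_{l-1,j}$. We expand $(t-\hat b^l_i-c_i)^2$ and use the three kinds of defects. Since $\ip{c}{U^l\bar y}=\ip{y}{\bar y}$ and $\|c\|=\|y\|$, we get
\[
\mathcal E_l\leq\Bigl(\sum_j[(t^+)^2]_{l-1,j}-2\ip{y}{\bar y}+\|y\|^2\Bigr)+\nu\bigl(1+2\|c\|_1+\|c\|^2\bigr).
\]
For $l=1$, the first parenthesis is zero. For $l>1$, by~\eqref{e-d0}, it is at most
\[
\sum_j[(t^+-y_j)^2]_{l-1,j}+\nu R^2\leq\mathcal E_{l-1}+\nu R^2,
\]
because $\ReLU$ is $1$-Lipschitz. As $\|c\|_1\leq NR$, we obtain $\mathcal E_l\leq\mathcal E_{l-1}+5NR^2\nu$, and so $\mathcal E_L\leq5N^2R^2\nu$. The inequality $|s|\leq\eps/4+s^2/\eps$, applied to $s=t-g(x)$, now gives
\[
[t]_{\mathrm{out}}=g(x)[1]_{\mathrm{out}}+[t-g(x)]_{\mathrm{out}}\geq g(x)-R\nu-\frac\eps4(1+\nu)-\frac{\mathcal E_L}\eps\geq g(x)-\eps-\Theta\nu .
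\]
Thus $\val M(x)\geq g(x)-\eps$.
\end{proof}

\section{Some applications of the circuit/net/game correspondence}\label{sec-appli}
\subsection{Lipschitz certificates for functions of real inputs}
To apply Theorem~\ref{th-main} to real inputs, we have to extract digits without much loss of amplitude.

\begin{proposition}\label{prop-fold}
For $\eta\in(0,1)$, the map $t\mapsto(1-\eta)|t|$ is a chain of size $O(1/\eta)$. The map that sorts $M$ numbers and divides them by $2$ is a chain of size $M^{O(1)}$.
\end{proposition}
\begin{proof}
Embed $\R$ as the horizontal axis of the plane. For $j=1,\dots,k$, project on the half-plane of polar angles $[j\pi/2k,\,\pi+j\pi/2k]$. These projections fix the negative half-axis. They turn the positive half-axis until it is vertical, multiplying lengths by $\cos^k(\pi/2k)\geq1-\pi^2/8k$. Their mirror images fix the vertical half-axis and turn the negative one onto it, with the same factor. We take $k=\lceil2/\eta\rceil$, read the vertical coordinate, and scale it down.

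By a rotation through $\pi/4$, it follows that $(s,t)\mapsto(1-\eta)(\min(s,t),\max(s,t))$ is a chain. To sort, use at most $M^2$ such comparisons with $\eta=1/(2M^2)$, multiply the other coordinates by $1-\eta$ each time, and scale down at the end.
\end{proof}

\begin{theorem}\label{th-real}
Let $f:[0,1]^n\to\R$ satisfy $f(0)=0$ and $|f(x)-f(x')|\leq\|x-x'\|_\infty$, and let $J\geq1$ be an integer. Assume that a circuit of size $S\geq nJ$ and depth $D$ computes $f$ in binary, within $2^{-J}$, on the points of $[0,1]^n\cap2^{-J}\Z^n$. Then there is a ReLU net $g$ of size at most $S^{C(1+\log D/\log\log S)}$ such that
\[
\sup_{[0,1]^n}|g-f|\leq5\cdot2^{-J},\qquad\prod_l\|W^l\|\leq10^3\,n\,J^{5/2}.
\]
\end{theorem}
\begin{proof}
Say that a map has \emph{cost} $\Lambda$ if it is $\Lambda$ times a chain. By Proposition~\ref{prop-chain}, costs multiply under composition, and a direct sum has the largest of the costs of its summands. Making $k$ copies of a vector has cost $\sqrt k$, and so does adding $k$ numbers. It suffices to approximate $f$ by a map of cost $10^3nJ^{5/2}$.

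\emph{Shifted grids.} Let $M$ be the odd integer in $\{3nJ,3nJ+1\}$, and let $\gamma_j=2^{-j-1}/M$. For a shift $\theta\in\{0,1/M,\dots,(M-1)/M\}$, put $y_i=(x_i+\theta)/2\in[0,1]$. Call $\theta$ \emph{good} for $x$ if $y_i$ is at distance at least $\gamma_j$ from $2^{-j}\Z$, for all $i\leq n$ and $1\leq j\leq J$. Since $M$ is odd, the $M$ values of $2^jy_i$ are equally spaced modulo $1$. Each pair $(i,j)$ thus rules out at most one shift, and at most $nJ$ shifts are not good.

\emph{Digits of the input.} Let $w_1(y)=y-1/2$ and $w_{k+1}=|w_k|-2^{-k-1}$. For $y\in[0,1]$, the number $|w_k(y)|$ is the distance from $y$ to the odd multiples of $2^{-k}$. The signs of $w_1(y),\dots,w_j(y)$ form the Gray code of the dyadic interval of length $2^{-j}$ that contains $y$. By Proposition~\ref{prop-fold} with $\eta=1/(2J)$, each $w_k$ with $k\leq J$ has cost $2$. Clipping a number to an interval takes two projections. So the map
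\begin{equation}\label{e-digits}
x\longmapsto\bigl(w_k(y_i)\text{ clipped to }[-\gamma_j,\gamma_j]\bigr)_{i\leq n,\ k\leq j}
\end{equation}
has cost $\frac12\cdot\sqrt J\cdot2=\sqrt J$. For a good shift, its value is $\gamma_js_j$, where $s_j\in\{-1,1\}^{nj}$ encodes the dyadic cube of side $2^{-j}$ that contains $y$.

\emph{Digits of the output.} From $s_j$, a circuit can find a point of $[0,1]^n\cap2^{-J}\Z^n$ within $2\cdot2^{-j}+2^{-J}$ of $x$ in the sup norm, apply the given circuit to it, and round the result. This produces an integer $A_j$ with $|2^{-j}A_j-f(x)|\leq5\cdot2^{-j}$. The same bound holds for $A_0=0$. The integer $A_j-2A_{j-1}$ is a function of $s_j$ and lies in $[-15,15]$. For $p=-14,\dots,15$, let $F_{j,p}(s_j)$ be $1$ if this integer is at least $p$, and $-1$ otherwise. Then $\sum_pF_{j,p}(s_j)=2(A_j-2A_{j-1})$, and therefore
\begin{equation}\label{e-telescope}
2^{-J}A_J=M\sum_{j=1}^J\sum_{p=-14}^{15}\gamma_jF_{j,p}(s_j).
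\end{equation}
Apart from two parallel copies of the given circuit, $F_{j,p}$ involves only parities, additions and comparisons. So it has a circuit of size $S^{O(1)}$ and depth $D+(\log S)^{O(1)}$.

By Theorem~\ref{th-main} with $\eps=1/2$ and a dilation, a map of cost $2$ sends $\gamma_js_j$ to $\gamma_jF_{j,p}(s_j)$. We compose it with~\eqref{e-digits} and form the sum~\eqref{e-telescope}, which has $30J$ terms. This gives a map $G_\theta$ of cost $M\cdot30J\cdot2\sqrt J$ such that $|G_\theta(x)-f(x)|\leq5\cdot2^{-J}$ whenever $\theta$ is good for $x$.

\emph{Removing the other shifts.} Sort the $M$ numbers $G_\theta(x)$, discard the $nJ$ smallest and the $nJ$ largest, and let $g(x)$ be the mean of the rest. Each remaining number lies between the values of two good shifts, so $|g(x)-f(x)|\leq5\cdot2^{-J}$. At least $M/3$ numbers remain, so taking the mean has cost $\sqrt{3/M}$. Since $M\leq4nJ$, the total cost is
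\[
\sqrt M\cdot60MJ^{3/2}\cdot2\cdot\sqrt{3/M}\leq10^3nJ^{5/2}.
\]
We have used $S^{O(1)}$ chains and a bounded number of nested direct sums, which gives the bound on the size.
\end{proof}

\begin{remark}
A ReLU net with rational weights can be evaluated in time polynomial in its bit length. After subtracting its value at $0$ and dividing by its true Lipschitz constant, rounded up to a power of $2$, we may thus apply Theorem~\ref{th-real} to it, however large its own product of norms is.
\end{remark}

\subsection{Parallel evaluation of nonexpansive nets and of matrix games}
Consider the following two problems.
\begin{itemize}
\item[(A)] We are given a rational square matrix $W$ with $\|W\|<1$, rational vectors $b$ and $z_0$, and an integer $T$ in unary. Let $z_{t+1}=\ReLU(Wz_t+b)$. Compute the last coordinate of $z_T$ within $1/10$.
\item[(B)] We are given a rational $k\times k$ matrix with entries in $[-1,1]$. Compute the value of the corresponding game within $1/k$.
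\end{itemize}

\begin{corollary}\label{cor-hard}
If \textup{(A)} or \textup{(B)} can be solved in polylogarithmic space, in particular if one of them is in uniform $\mathsf{NC}$, then every problem in $\mathsf P$ can be solved in polylogarithmic space, and $\mathsf{PSPACE}=\mathsf{EXP}$.
\end{corollary}
\begin{proof}
We reduce from the $\mathsf P$-complete problem of evaluating a circuit of size $S$ on an input $x$. Let $g$ be the net of Theorem~\ref{th-main} for $\eps=1/2$, so that $g(x)=\pm1/2$. Its size is $N\leq2^{O(\log^2S)}$. The vectors that occur in the chain have norm $O(h^{m/2})$. Hence the biases in Proposition~\ref{prop-chain} can be chosen so that~\eqref{e-R} holds with $R=N^{O(1)}$.

Every weight and bias can be computed within $N^{-c}$, for any fixed $c$, in space $(\log S)^{O(1)}$. Indeed, a neuron is indexed by a move, a line, a sweep, a univariate polynomial and a coordinate, which take $O(\log^2S)$ bits. The values of $\widetilde E_t$ and $\widetilde B_t$ are given by the Lagrange formula. The half-spaces of Proposition~\ref{prop-drag} are given by explicit formulas, and their normals have norm at least $N^{-O(1)}$. For the matrix $O$ of Proposition~\ref{prop-chain}, we can take $\pm(I-2ww^{\mathsf T}/\|w\|^2)$ with $w=e_1\pm u$, for a sign such that $\|w\|\geq1$. Finally, iterated products of matrices can be computed in space polylogarithmic in their size.

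For (A), let $z$ have one block for each layer of $g$. Place the matrices $W^l$ on the block subdiagonal of $W$, and the biases in $b$. Then $\|W\|\leq1$. If the first block of $z_0$ is $x$ and the others vanish, the last coordinate of $z_L$ is $g(x)^+\in\{0,1/2\}$. Now replace $W$ by a rational approximation of $(1-N^{-c})W$ of norm less than $1$, and round $b$. The dynamics is nonexpansive and its states have norm $N^{O(1)}$, so the errors of the $L$ steps add up to less than $1/10$ when $c$ is large enough.

For (B), take the game $M(x)$ of Theorem~\ref{th-game} with $\eps=1/8$. Its value is at least $3/8$ or at most $-3/8$, according to the output of the circuit. The binomial series truncated after $j$ terms gives the matrix square roots within $O(j^{-1/2})$. So the entries of $M(x)$ can also be approximated within $N^{-c}$ in polylogarithmic space. Divide them by a bound $\Gamma=N^{O(1)}$ on their absolute values, round them within $1/(16\Gamma)$, and repeat rows and columns to obtain a square matrix of order $k\geq16\Gamma$. An answer to (B) then reveals the sign of the value.

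In both cases, the instance has length $N^{O(1)}$, and each of its bits can be recomputed on demand. An algorithm that uses polylogarithmic space therefore evaluates the circuit in space $(\log S)^{O(1)}$. The last assertion follows by padding.
\end{proof}

\begin{remark}
Matrix games of order $k$ can be solved within $\eps$ in randomized parallel time polynomial in $\log k$ and $1/\eps$~\cite{GK95}. By Corollary~\ref{cor-hard}, no deterministic algorithm with polynomially many processors runs in time polynomial in $\log k$ and $\log(1/\eps)$, unless $\mathsf{PSPACE}=\mathsf{EXP}$.
\end{remark}

\begin{thebibliography}{BCWW01}
\bibitem[ALG19]{ALG19} C.~Anil, J.~Lucas, and R.~Grosse. Sorting out Lipschitz function approximation. In \emph{ICML}, 2019.
\bibitem[BC02]{BC02} K.~Bezdek and R.~Connelly. Pushing disks apart: the Kneser--Poulsen conjecture in the plane. \emph{J. Reine Angew. Math.}, 553:221--236, 2002.
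\bibitem[BCWW01]{BCWW01} H.~Buhrman, R.~Cleve, J.~Watrous, and R.~de Wolf. Quantum fingerprinting. \emph{Phys. Rev. Lett.}, 87:167902, 2001.
\bibitem[B+22]{Bet22} L.~B\'ethune, T.~Boissin, M.~Serrurier, F.~Mamalet, C.~Friedrich, and A.~Gonz\'alez-Sanz. Pay attention to your loss: understanding misconceptions about Lipschitz neural networks. In \emph{NeurIPS}, 2022.
\bibitem[BFT17]{BFT17} P.~Bartlett, D.~Foster, and M.~Telgarsky. Spectrally-normalized margin bounds for neural networks. In \emph{NeurIPS}, 2017.
\bibitem[C+17]{Cis17} M.~Cisse, P.~Bojanowski, E.~Grave, Y.~Dauphin, and N.~Usunier. Parseval networks: improving robustness to adversarial examples. In \emph{ICML}, 2017.
\bibitem[Dep26]{Dep26} Depth bounds for 1-Lipschitz neural networks. Preprint, arXiv:2612.49038.
\bibitem[FK97]{FK97} U.~Feige and J.~Kilian. Making games short. In \emph{STOC}, 1997.
\bibitem[G+25]{Gon25} X.~Gonzalez, L.~Kozachkov, D.~Zoltowski, K.~Clarkson, and S.~Linderman. Predictability enables parallelization of nonlinear state space models. In \emph{NeurIPS}, 2025.
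\bibitem[GK95]{GK95} M.~Grigoriadis and L.~Khachiyan. A sublinear-time randomized approximation algorithm for matrix games. \emph{Oper. Res. Lett.}, 18:53--58, 1995.
\bibitem[GKR15]{GKR15} S.~Goldwasser, Y.~T.~Kalai, and G.~Rothblum. Delegating computation: interactive proofs for muggles. \emph{J. ACM}, 62(4), 2015.
\bibitem[Gon26]{Gon26} X.~Gonzalez. Unifying optimization and dynamics to parallelize sequential computation: a guide to parallel Newton methods for breaking sequential bottlenecks. arXiv:2603.16850, 2026.
\bibitem[GV25]{GV25} S.~Gaubert and Y.~Vlassopoulos. ReLU and softplus neural nets as zero-sum turn-based games. arXiv preprint, December 2025.
\bibitem[HCC18]{HCC18} T.~Huster, C.-Y.~J.~Chiang, and R.~Chadha. Limitations of the Lipschitz constant as a defense against adversarial examples. In \emph{ECML PKDD Workshops}, 2018.
\bibitem[KRR14]{KRR14} Y.~T.~Kalai, R.~Raz, and R.~Rothblum. How to delegate computations: the power of no-signaling proofs. In \emph{STOC}, 2014.
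\bibitem[KRR16]{KRR16} Y.~T.~Kalai, R.~Raz, and O.~Regev. On the space complexity of linear programming with preprocessing. In \emph{ITCS}, 2016.
\bibitem[LFKN92]{LFKN92} C.~Lund, L.~Fortnow, H.~Karloff, and N.~Nisan. Algebraic methods for interactive proof systems. \emph{J. ACM}, 39:859--868, 1992.
\bibitem[M+18]{Miy18} T.~Miyato, T.~Kataoka, M.~Koyama, and Y.~Yoshida. Spectral normalization for generative adversarial networks. In \emph{ICLR}, 2018.
\bibitem[M+26]{Mer26} W.~Merrill, H.~Jiang, Y.~Li, A.~Lin, and A.~Sabharwal. Why are linear RNNs more parallelizable? arXiv:2603.03612, 2026.
\bibitem[MFS25]{MFS25} D.~Murari, T.~Furuya, and C.-B.~Sch\"onlieb. Approximation theory for 1-Lipschitz ResNets. arXiv preprint, 2025.
\bibitem[Mor77]{Mor77} J.-J.~Moreau. Evolution problem associated with a moving convex set in a Hilbert space. \emph{J. Differential Equations}, 26:347--374, 1977.
\bibitem[She92]{She92} A.~Shen. IP = PSPACE: simplified proof. \emph{J. ACM}, 39:878--880, 1992.
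\bibitem[TSS18]{TSS18} Y.~Tsuzuku, I.~Sato, and M.~Sugiyama. Lipschitz-margin training: scalable certification of perturbation invariance for deep neural networks. In \emph{NeurIPS}, 2018.
\end{thebibliography}

\end{document}
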